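# Optimal Spatial Filtering beyond Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-Computer Interfaces compress multichannel EEG with a few spatial filters, often those of the Common Spatial Patterns (CSP) algorithm. Samek, Blythe, Müller and Kawanabe proved that these filters maximize the symmetric Kullback-Leibler divergence between two zero-mean Gaussian classes. We remove the Gaussian assumption. Our elliptical models allow heavy tails, dependent amplitude fluctuations and different tails in the two classes. We prove that one of $d+1$ subspaces spanned by CSP filters is still best among all $d$-dimensional projections. This holds for the symmetric Kullback-Leibler divergence, the exact Bayes error, the mutual information with the label, and the Rényi and gamma divergences. We then characterize the $f$-divergences with this property. The criterion is explicit unless the divergence is unbounded at both ends of the likelihood ratio. Finally, for Gaussian classes and every $\beta>0$, we show that all local maximizers of the symmetric beta divergence are CSP subspaces.

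## 1 Introduction

A motor imagery classifier sees the EEG only through its spatial filters, so it matters which filters lose the least class information. Samek et al. [1, Theorem 1] showed that the $d$ top-ranked CSP filters span the subspace of largest symmetric Kullback-Leibler (KL) divergence between two zero-mean Gaussians. Related optimality results go back to Kadota and Shepp [2]. The closest later results are due to Dwivedi, Wang and Tajer [3], who treat five $f$-divergences between zero-mean Gaussians, and to Thiyam et al. [4], who treat alpha-beta log-det divergences between covariance matrices. Algorithms for unequal means and for kernel features appear in [5, 6]. The optimality proofs use independent Gaussian coordinates, or a criterion that is a sum over filters. For heavy-tailed elliptical classes neither is available. Robust variants of CSP have been built from Student $t$ models [7] and from beta, gamma and Bhattacharyya divergences [1, 8, 9], and a heavy-tailed optimality theorem is known for PCA [10]. We know of no earlier determination of the optimal $d$-dimensional filter for two heavy-tailed classes.

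Here we show that the CSP filters remain optimal far outside the Gaussian family, although their usual ranking does not survive. We also prove a converse that identifies the divergences for which such a theorem holds, and we solve the Gaussian problem for the beta divergence used in [1]. Three known ideas enter the proofs. Eigenvalue interlacing is used as in [1, 3]. Convexity of elliptical negative log-likelihoods in logarithmic scale parameters is familiar from robust scatter estimation [11]. Applying Prékopa's theorem [12] in logarithmic coordinates is a device from convex geometry [13].

Section 2 states the optimality theorem and its converse. Section 3 treats beta divergence. Section 4 tests the assumptions on explicit examples, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Divergence-Based Framework for Non-Gaussian Classes

Let $\Sigma_1,\Sigma_2$ be positive definite $D\times D$ matrices and let $1\le d<D$. The CSP filters satisfy

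$$\Sigma_1w_i=\lambda_i\Sigma_2w_i,\qquad w_i^\top\Sigma_2w_j=\delta_{ij},\qquad \lambda_1\le\dots\le\lambda_D.\tag{1}$$

A *CSP subspace* takes $k$ filters from one end of the spectrum and $d-k$ from the other:

$$\mathcal W_k=\operatorname{span}(w_1,\dots,w_k,\;w_{D-d+k+1},\dots,w_D),\qquad k=0,\dots,d.\tag{2}$$

If eigenvalues repeat, any basis satisfying (1) is allowed. The values of our criteria do not depend on this choice.

### 2.1 Optimality of CSP

A trial of class $c$ is a matrix $X=\Sigma_c^{1/2}Z_c\in\mathbb R^{D\times n}$ with $n\ge1$ samples. The columns $z_1,\dots,z_n$ of $Z_c$ have joint density $g_c(|z_1|^2,\dots,|z_n|^2)$, where $g_c:(0,\infty)^n\to[0,\infty)$. We call the model *admissible* if, for $c=1,2$,

$$g_c\text{ is nonincreasing in each argument, and }s\mapsto g_c(e^{s_1},\dots,e^{s_n})\text{ is log-concave.}\tag{3}$$

The functions $g_1,g_2$ may differ, and no moments are required. Two families of examples are the following.

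- **Independent samples.** The columns may be Gaussian, Student $t$ with any degrees of freedom, power exponential, or uniform on a ball.
- **Fluctuating amplitudes.** Let $z_t=e^{\xi_t/2}N_t$ with independent standard Gaussian vectors $N_t$. Let $\xi\in\mathbb R^n$ be independent of them, with a log-concave density on an affine subspace. Then
$$g(e^{s_1},\dots,e^{s_n})=\mathbb E\prod_t(2\pi e^{\xi_t})^{-D/2}\exp\!\big(-\tfrac12e^{s_t-\xi_t}\big)$$
satisfies (3) by Prékopa's theorem. This includes a gamma or log-normal gain shared by a whole trial, and log-normal envelopes with arbitrary temporal correlation.

For $V\in\mathbb R^{D\times d}$ of rank $d$, let $p_V$ and $q_V$ be the densities of $V^\top X$ in classes 1 and 2. The gamma divergence [14] with parameter $\gamma>0$ is

$$D_\gamma(p\|q)=\frac{\log\int p^{1+\gamma}}{\gamma(1+\gamma)}-\frac{\log\int pq^\gamma}{\gamma}+\frac{\log\int q^{1+\gamma}}{1+\gamma}.\tag{4}$$

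**Theorem 1**: In every admissible model, each of the following problems over all $V$ of rank $d$ has a solution that spans one of $\mathcal W_0,\dots,\mathcal W_d$:

- (a) maximize the symmetric KL divergence between $p_V$ and $q_V$, or either one-sided KL divergence;
- (b) minimize the Bayes error, for any class priors;
- (c) maximize the mutual information between $V^\top X$ and the label, for any class priors;
- (d) maximize the Rényi divergence of any order $\alpha\in(0,\infty)$;
- (e) maximize the gamma divergence or its symmetrization, provided $p_V,q_V\in L^{1+\gamma}$.

If $g_1,g_2$ are positive and the symmetric KL divergence is finite for all $V$, then every local maximizer of that divergence spans a CSP subspace.

**Proof**: Given in Appendix A.2.

For Gaussian classes, the symmetric KL divergence on $\mathcal W_k$ is $\frac n2\sum(\lambda_i+\lambda_i^{-1}-2)$, summed over the selected filters. The best choice takes the $d$ largest values of $\max\{\lambda_i,1/\lambda_i\}$, which recovers Theorem 1 of [1]. In general the best $k$ depends on the criterion and on $g_1,g_2$.

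We next ask how far the list in Theorem 1 extends. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and let $D_f(p\|q)=\int qf(p/q)$. As usual, $f(0)=\lim_{t\downarrow0}f(t)$, and the integrand is $p\,f'(\infty)$ where $q=0$, with $f'(\infty)=\lim_{t\to\infty}f(t)/t$. Call $D_f$ *CSP-compatible* if a CSP subspace maximizes $D_f(p_V\|q_V)$ in every admissible model, for all $D,d,n,\Sigma_1,\Sigma_2$.

When $f(0)<\infty$, we can write

$$D_f(p\|q)=\int_{p>0}p\,\psi\Big(\log\frac pq\Big),\qquad \psi(r)=f(0)+\frac{f(e^r)-f(0)}{e^r}.\tag{5}$$

The function $\psi$ is continuous and nondecreasing, and $\psi(\infty):=\sup\psi=f(0)+f'(\infty)$. Recall that a function is *quasi-convex* if its value on a segment never exceeds the larger of its two endpoint values.

**Theorem 2**: $D_f$ is CSP-compatible if and only if $y\mapsto D_f(P\|Q(\cdot+y))$ is quasi-convex for all log-concave densities $P,Q$ on $\mathbb R^N$ and all $N$. If $f(0)<\infty$, this is the case if and only if one of the following holds:

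- (B) $\psi(\infty)<\infty$ and $\psi(\infty)-\psi$ is log-concave;
- (U) $\psi(\infty)=\infty$ and $\psi$ is convex.

**Proof**: Given in Appendix A.3.

If instead $f'(\infty)<\infty$, exchange the classes and apply the test to $tf(1/t)$. Compatible divergences are not closed under addition. For instance, the KL divergence and the squared Hellinger distance are both compatible, but their sum has $\psi(r)=r+1-e^{-r/2}$ and violates (U).

### 2.2 Finding the Optimal Filters

Theorem 1 replaces a search over a manifold of dimension $d(D-d)$ by a comparison of $d+1$ numbers.

**Algorithm 1** Selection among CSP subspaces

1. Solve the eigenvalue problem (1).
2. Evaluate the chosen criterion on $\mathcal W_0,\dots,\mathcal W_d$.
3. Return a basis of the best subspace.

Only step 2, which may require numerical integration, depends on $g_1,g_2$ and the criterion. The candidates are also unchanged when either $\Sigma_c$ is multiplied by a positive constant. Hence one list of candidates serves all admissible models with given scatter shapes.

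## 3 Beta Divergence and CSP

For $\beta>0$, the symmetric beta divergence [15, 1] is

$$\tilde D_\beta(p\|q)=\frac1\beta\int(p-q)(p^\beta-q^\beta).$$

It is not scale invariant, so we use the normalization $V^\top(\Sigma_1+\Sigma_2)V=I$ of [1]. Let $\nu_1,\dots,\nu_d$ be the generalized eigenvalues of $(V^\top\Sigma_1V,V^\top\Sigma_2V)$. After a rotation, these two matrices are diagonal with entries $\nu_i/(1+\nu_i)$ and $1/(1+\nu_i)$. The Gaussian integrals in [1, Eq. (11)] then give

$$\tilde D_\beta\big(\mathcal N(0,V^\top\Sigma_1V)\,\|\,\mathcal N(0,V^\top\Sigma_2V)\big)=\frac{B(1-r)+A(1-\tilde r)}{\beta\,(2\pi)^{\beta d/2}(1+\beta)^{d/2}},\tag{6}$$

where

$$B=\prod_i(1+\nu_i)^{\beta/2},\quad A=\prod_i(1+\nu_i^{-1})^{\beta/2},\quad r=\prod_i\sqrt{\frac{1+\beta}{1+\beta\nu_i}},\quad \tilde r=\prod_i\sqrt{\frac{1+\beta}{1+\beta/\nu_i}}.$$

This criterion is not a sum over filters, and beta divergence has no data processing inequality. Its maximizers can nevertheless be determined.

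**Theorem 3**: For every $\beta>0$, every local maximizer of (6) subject to $V^\top(\Sigma_1+\Sigma_2)V=I$ spans a CSP subspace. In particular, Algorithm 1 with the closed form (6) finds the global maximum.

**Proof**: Given in Appendix A.4.

Thus beta divergence applied to one pair of covariance matrices can change which CSP filters are selected, but it cannot produce any other subspace. The $\beta$-divCSP method of [1] needs its sum over trials to do that.

## 4 Analytical Evaluation

All examples have $n=1$.

### 4.1 The Gaussian Ranking Fails

Let $D=3$, $d=2$, $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(1,\lambda,\lambda)$ with $\lambda>1$. In both classes let $z=e^{\xi/2}N$ with $\xi\sim\mathcal N(0,\sigma^2)$. Ranking by $\max\{\lambda_i,1/\lambda_i\}$ selects $\operatorname{span}(e_2,e_3)$. On this plane the classes differ only by a shift of $\xi$ by $\log\lambda$. By data processing, their symmetric KL divergence is at most $(\log\lambda)^2/\sigma^2$.

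On $\operatorname{span}(e_1,e_3)$, the direction of the projected vector has different laws in the two classes, and neither law depends on $\sigma$. The divergence there is at least a positive constant. The ranking therefore loses an unbounded factor as $\sigma\to\infty$. The filter with eigenvalue 1, useless for Gaussian classes, serves as a reference for the unknown amplitude.

The ranking also fails in Theorem 3. For $\beta=1$, (6) is an increasing function of $A+B$. With $d=2$ and eigenvalues $(1/4,3,8)$, the ranking selects $(1/4,8)$, where $A+B<6$. The pair $(3,8)$ gives $A+B>7$.

### 4.2 The Divergence Cannot Be Arbitrary

For Gaussian classes, every $f$-divergence is maximized on a CSP subspace. Indeed, adding the same Gaussian noise to one coordinate in both classes moves its variance ratio towards 1, so data processing and Lemma 1(a) below apply. This fails already for two Cauchy classes.

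Let $D=3$, $d=2$, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(1,T^2,T^2)$ with $T>1$. Consider the symmetric $f$-divergence

$$\Delta=\int(p-Tq)_++\int(q-Tp)_+=\mathbb E_p(1-Tq/p)_++\mathbb E_q(1-Tp/q)_+.$$

In a suitable orthonormal basis of any plane, the projected Cauchy densities are

$$p(y)=\frac{(1+y_1^2+y_2^2)^{-3/2}}{2\pi},\qquad q(y)=\frac{(1+y_1^2/\tau+y_2^2/T^2)^{-3/2}}{2\pi T\sqrt\tau},$$

and every $\tau\in[1,T^2]$ occurs. A plane spanned by CSP filters has either $\tau=1$, where $p\le Tq$, or $\tau=T^2$, where $q\le Tp$. In both cases $\Delta\le1$.

Now take $\tau=T$. For fixed $y$ we have $Tq/p=O(T^{-1/2})$. At $y=(\sqrt T z_1,Tz_2)$, with $z$ fixed and $z_2\ne0$, we have $Tp/q=O(T^{-1/2})$. Dominated convergence gives $\Delta\to2$ as $T\to\infty$.

### 4.3 The Amplitude Law Cannot Be Arbitrary

Let $D=2$, $d=1$, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(1,T^4)$, with equal priors. In both classes let $z=N$ with probability $1-\epsilon$ and $z=T^2N$ with probability $\epsilon\in(0,1/2]$. A unit filter yields mixture components with standard deviations $\{1,T^2\}$ in class 1 and $\{s,sT^2\}$ in class 2, where $s\in[1,T^2]$.

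The CSP filters have $s=1$ and $s=T^2$. Their Bayes errors are $1/2$ and at least $\epsilon/2$. For $s=T$, the statistic $\log|y|/\log T$ concentrates on $\{0,2\}$ in class 1 and on $\{1,3\}$ in class 2, so the Bayes error tends to 0. Hence the log-concavity in (3) cannot be dropped from Theorem 1.

## 5 Discussion

The optimality of CSP subspaces does not depend on Gaussianity or on the existence of covariances. It follows from log-concavity on a logarithmic amplitude scale, and it holds for the classification error itself. Heavy tails of this kind affect only how many filters should be taken from each end of the spectrum. Artifacts on a separate amplitude scale can make other directions optimal.

Some questions remain open. When $f(0)=f'(\infty)=\infty$, Theorem 2 gives an exact criterion but not an explicit one, although the symmetric KL divergence is settled by Theorem 1. Theorem 3 covers one pair of Gaussians, and we make no claim about the trial-wise sums in [1]. All results concern population distributions.

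## Appendix

We use three standard facts.

- **Interlacing** [16]. The generalized eigenvalues $\nu_1\le\dots\le\nu_d$ of $(V^\top\Sigma_1V,V^\top\Sigma_2V)$ satisfy $\lambda_j\le\nu_j\le\lambda_{j+D-d}$.
- **Prékopa's theorem** [12]. If $H(x,u)\ge0$ is jointly log-concave and integrable in $u$ for each $x$, then $x\mapsto\int H(x,u)\,du$ is log-concave.
- **Data processing** [17]. Applying the same Markov kernel to two distributions does not increase an $f$-divergence.

We write $x(V)=(\log\nu_1,\dots,\log\nu_d)$. This vector depends only on the span of $V$.

### A.1 Three Lemmas

**Lemma 1**:

(a) If $F:\mathbb R^d\to(-\infty,\infty]$ is symmetric and quasi-convex in each variable separately, then $F(x(V))\le\max_kF(x(\mathcal W_k))$.

(b) If $V$ does not span a CSP subspace, there are an index $j$ and a continuous curve of subspaces $V(t)$, $|t|<\epsilon$, with $V(0)=\operatorname{span}(V)$ and $x(V(t))=x(V)+te_j$ up to ordering.

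**Proof**: (a) Fix $m=D-d\ge1$. By interlacing, it suffices to show that $a_1\le\dots\le a_{d+m}$ and $a_j\le x_j\le a_{j+m}$ imply

$$F(x)\le M:=\max_{0\le k\le d}F(a_1,\dots,a_k,a_{k+m+1},\dots,a_{d+m}).$$

We use induction on $d$, the case $d=0$ being trivial. For $1\le k\le d$ put

$$G_k(t)=F(t,a_2,\dots,a_k,a_{k+m+1},\dots,a_{d+m}),\qquad t\in[a_1,a_{k+m}].$$

The induction hypothesis, applied to $F(x_1,\cdot)$ and the list $a_2,\dots,a_{d+m}$, gives $F(x)\le G_k(x_1)$ for some $k$.

By definition, $G_k(a_1)\le M$ for all $k$, and $G_1(a_{1+m})\le M$. For $k\ge2$, symmetry gives $G_k(a_{k+m})=G_{k-1}(a_k)$, and $a_k$ lies in the domain of $G_{k-1}$. Each $G_k$ is bounded by the larger of its endpoint values. Hence $G_1,\dots,G_d$ are, in turn, all bounded by $M$.

(b) Change coordinates so that $\Sigma_2=I$, and let $S=\operatorname{span}(V)$.

Suppose first that $S$ is not invariant under $\Sigma_1$. Then there is a unit vector $u\perp S$ such that $\Sigma_1u$ is not orthogonal to $S$. Choose an orthonormal eigenbasis $v_1,\dots,v_d$ of the compression of $\Sigma_1$ to $S$, and put $c_i=v_i^\top\Sigma_1u$. By rotating within eigenspaces, arrange that each eigenspace has at most one nonzero $c_i$. The set $J=\{i:c_i\ne0\}$ is nonempty.

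For $i\in J$, replace $v_i$ by $v_i+\theta_iu$. The vectors $v_i$ with $i\notin J$ stay orthogonal and $\Sigma_1$-orthogonal to all other basis vectors, so their eigenvalues are unchanged. The block indexed by $J$ is the pair

$$\big(\operatorname{diag}(\nu_J)+c\theta^\top+\theta c^\top+(u^\top\Sigma_1u)\theta\theta^\top,\;\;I+\theta\theta^\top\big).$$

Its eigenvalues are simple at $\theta=0$. They are therefore smooth near 0, with invertible Jacobian $\operatorname{diag}(2c_i)$ at 0. The inverse function theorem gives the curve.

Now suppose $S$ is invariant. Since it is not a CSP subspace, it contains an eigenvector $v$ whose eigenvalue lies strictly between the smallest and largest eigenvalues on $S^\perp$. Rotating $v$ towards one or the other of the corresponding eigenvectors in $S^\perp$ decreases or increases this eigenvalue and leaves the others fixed. The two rotations join to form the curve. ∎

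**Lemma 2**: For an admissible model there are log-concave densities $P_1,P_2$ on $\mathbb R^{d\times n}$, invariant under row permutations, such that for all $V$ and $f$,

$$D_f(p_V\|q_V)=D_f\big(P_1\,\|\,P_2(\cdot+Ex(V))\big),\qquad (Ex)_{it}=x_i.$$

If $g_c$ is positive, so is $P_c$.

**Proof**: By (3), $g_c(e^{\kappa_1},\dots,e^{\kappa_n})$ is log-concave whenever $\kappa_1,\dots,\kappa_n$ are finite convex functions. The first $d$ rows of $Z_c$ have density $h_c(|y_1|^2,\dots,|y_n|^2)$. Polar coordinates in the remaining rows give

$$h_c(e^{s_1},\dots,e^{s_n})=C\int_{\mathbb R^n}g_c(e^{s_1}+e^{v_1},\dots,e^{s_n}+e^{v_n})\,e^{\frac{D-d}2\sum_tv_t}\,dv.$$

The function $h_c$ is nonincreasing and finite almost everywhere, hence finite on $(0,\infty)^n$. Since $\log(e^s+e^v)$ is convex, Prékopa's theorem shows that $h_c$ satisfies (3). Put $\ell(u)=\frac12\sum_{i,t}u_{it}$ and

$$P_c(u)=h_c\Big(\sum_ie^{u_{i1}},\dots,\sum_ie^{u_{in}}\Big)e^{\ell(u)}.$$

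This function is log-concave, invariant under row permutations, and positive if $g_c$ is.

A change of basis in $\operatorname{span}(V)$ preserves $D_f$, so we may assume $V^\top\Sigma_1V=I$ and $V^\top\Sigma_2V=\operatorname{diag}(e^{-x_i})$. Then $V^\top\Sigma_1^{1/2}$ and $\operatorname{diag}(e^{x_i/2})V^\top\Sigma_2^{1/2}$ have orthonormal rows. The law of $Z_c$ is invariant under left multiplication by orthogonal matrices. With $u_{it}=\log Y_{it}^2$ we therefore obtain

$$p_V(Y)=P_1(u)e^{-\ell(u)},\qquad q_V(Y)=P_2(u+Ex)e^{-\ell(u)}.\tag{7}$$

The map $Y\mapsto u$ sends Lebesgue measure to $e^{\ell(u)}du$, which proves the claim. ∎

**Lemma 3**: Let $P,Q$ be log-concave densities on $\mathbb R^N$, and put $Q_y=Q(\cdot+y)$.

(a) If $\psi$ is convex and nondecreasing, then $y\mapsto\int_{P>0} P\,\psi(\log(P/Q_y))$ is convex, with values in $(-\infty,\infty]$.

(b) If $P,Q$ are positive, then $y\mapsto\mathrm{KL}(P\|Q_y)$ is strictly convex on every segment on which it is finite.

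(c) Let $\phi(a,b)\ge0$ be nondecreasing in each argument, zero when $ab=0$, and at most a constant times $a+b$. If $\phi(e^s,e^t)$ is log-concave in $(s,t)$, then $y\mapsto\int\phi(P,Q_y)$ is log-concave.

**Proof**: (a) For each $u$ with $P(u)>0$, the function $\psi(\log P(u)-\log Q(u+y))$ is convex in $y$. Its negative part is $P$-integrable, because $\psi(r)\ge\psi(0)+\psi'(0+)\min(r,0)$ and $\int P\,(\log(Q_y/P))_+\le1$. Now integrate.

(b) The function $W=-\log Q$ is finite and convex, hence continuous. If strict convexity fails, there are $y$ and $e\neq0$ with

$$\int P(u)\,[W(u+y+e)-2W(u+y)+W(u+y-e)]\,du=0.$$

The bracket is continuous and nonnegative, so it vanishes everywhere. Thus $W$ is affine on every line parallel to $e$. Then $Q$ has infinite integral along each such line, a contradiction.

(c) The function $\log\phi(e^s,e^t)$ is concave and nondecreasing in both arguments. Substituting the concave functions $\log P(u)$ and $\log Q(u+y)$ shows that $\phi(P(u),Q(u+y))$ is log-concave in $(u,y)$. Apply Prékopa's theorem. ∎

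### A.2 Proof of Theorem 1

By Lemma 2, the criteria in (a)–(d) are symmetric functions of $x=x(V)$ defined on all of $\mathbb R^d$. By Lemma 1(a), it suffices to show that the quantities to be maximized are quasi-convex in $x$.

(a) The one-sided divergences are $\mathrm{KL}(P_1\|P_2(\cdot+Ex))$ and $\mathrm{KL}(P_2\|P_1(\cdot-Ex))$. Both are convex by Lemma 3(a), and so is their sum.

(b) For priors $\pi_1,\pi_2$, the Bayes error is $\int\min(\pi_1p_V,\pi_2q_V)$. It is log-concave in $x$ by Lemma 3(c), so its negative is quasi-convex.

(c) The conditional entropy of the label is $\int\phi_0(\pi_1p_V,\pi_2q_V)$, where

$$\phi_0(a,b)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)=\int_{\mathbb R}\frac{\min(a,e^\sigma b)}{1+e^\sigma}\,d\sigma.$$

The integral shows that $\phi_0$ is nondecreasing and, by Prékopa's theorem, that $\phi_0(e^s,e^t)$ is log-concave. Also $\phi_0(a,b)\le a+b$. By Lemma 3(c), the conditional entropy is log-concave in $x$.

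(d) Order 1 is covered by (a). For $\alpha<1$, the integral $\int p_V^\alpha q_V^{1-\alpha}$ is log-concave in $x$ by Lemma 3(c). For $\alpha>1$ it is convex by Lemma 3(a), with $\psi(r)=e^{(\alpha-1)r}$. In both cases $(\alpha-1)^{-1}\log\int p_V^\alpha q_V^{1-\alpha}$ is quasi-convex.

(e) The three coefficients in (4) sum to zero, so $D_\gamma$ is invariant under invertible linear maps. We may therefore use (7), which expresses $D_\gamma$ as a symmetric function of $x$. The integral $\int p_V^{1+\gamma}$ is constant, and $\int q_V^{1+\gamma}$ is a constant times $e^{\gamma\ell(Ex)}$. The remaining integral,

$$\int p_Vq_V^\gamma=\int P_1(u)P_2(u+Ex)^\gamma e^{-\gamma\ell(u)}\,du,$$

is finite by Hölder's inequality and log-concave by Prékopa's theorem. Hence $D_\gamma(p_V\|q_V)$ is convex in $x$. Exchanging the classes gives the same for the reverse divergence, and thus for the sum.

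For the last assertion, suppose $V$ does not span a CSP subspace. Along the curve of Lemma 1(b), the symmetric KL divergence is finite. It is strictly convex in $t$ by Lemma 3(b), since $Ee_j\ne0$. So $t=0$ is not a local maximum. ∎

### A.3 Proof of Theorem 2

Say that $f$ has property (T) if $y\mapsto D_f(P\|Q_y)$ is quasi-convex for all log-concave densities $P,Q$ in all dimensions. Property (T) implies compatibility by Lemmas 2 and 1(a).

**Step 1: compatibility implies (T).** Take $P,Q$ on $\mathbb R^N$ and a nondegenerate segment of shifts. After translating $Q$ and making a linear change of variables, the segment runs from $0$ to $\mathbf 1=(1,\dots,1)$. Put $F(\theta)=D_f(P\|Q_{\theta\mathbf 1})$ for $\theta\in[0,1]$.

For $M>0$, use the fluctuating-amplitude model with $D=2$, $d=1$, $n=N$, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(1,e^{-M})$. In class $c$ let $\xi=M\zeta_c$, where $\zeta_1\sim P$ and $\zeta_2\sim Q$. This model is admissible. For each $\theta\in[0,1]$ there is a unit filter $v$ with $v^\top\Sigma_2v=e^{-M\theta}$. The CSP filters correspond to $\theta=0$ and $\theta=1$.

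In both classes, the signs of the outputs $Y_t$ are uniform and independent of their magnitudes. The vector $(M^{-1}\log Y_t^2)_t$ is distributed as

$$\zeta_1+\eta/M\ \text{ in class 1},\qquad \zeta_2-\theta\mathbf 1+\eta/M\ \text{ in class 2},$$

where $\eta$ is an independent vector of i.i.d. $\log\chi_1^2$ variables. Let $F_M(\theta)$ be the divergence obtained with this filter.

Data processing gives $F_M\le F$. As $M\to\infty$, the two smoothed densities converge in $L^1$ to $P$ and $Q_{\theta\mathbf1}$. The integrand $bf(a/b)$ is lower semicontinuous on $[0,\infty)^2$ and becomes nonnegative after adding a multiple of $a-b$. Fatou's lemma along almost everywhere convergent subsequences, followed by compatibility, gives

$$F(\theta)\le\liminf_{M\to\infty}F_M(\theta)\le\liminf_{M\to\infty}\max\{F_M(0),F_M(1)\}\le\max\{F(0),F(1)\}.$$

From now on assume $f(0)<\infty$.

**Step 2: (B) or (U) implies (T).** Case (U) is Lemma 3(a). In case (B), put $\chi=\psi(\infty)-\psi$ and

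$$\phi(a,b)=a\,\chi(\log(a/b))=af'(\infty)+bf(0)-bf(a/b),$$

with $\phi=0$ when $ab=0$. This function is nonnegative, concave and homogeneous of degree one. It is therefore nondecreasing in each argument and at most a constant times $a+b$. Moreover, $\phi(e^s,e^t)=e^s\chi(s-t)$ is log-concave. By Lemma 3(c), $D_f(P\|Q_y)=\psi(\infty)-\int\phi(P,Q_y)$ is quasi-convex.

**Step 3: (T) and $\psi(\infty)<\infty$ imply (B).** Let $P=Q$ have density $e^{-u_1-u_2}$ on $[0,\infty)^2$. Take $y=(r+s,-s)$ with $s\ge0$ and $r+s\ge0$. The common support of $P$ and $Q_y$ has $P$-mass $e^{-s}$, and on it $\log(P/Q_y)=r$. Thus

$$D_f(P\|Q_y)=\psi(\infty)-e^{-s}\chi(r).$$

Given $r_0,r_1$ with $\chi(r_i)>0$, put $s_i=C+\log\chi(r_i)$. For large $C$, both points $(r_i,s_i)$ are allowed, and $e^{-s}\chi(r)=e^{-C}$ at each. By (T), $e^{-s}\chi(r)\ge e^{-C}$ on the segment between them. This says

$$\chi((1-\theta)r_0+\theta r_1)\ge\chi(r_0)^{1-\theta}\chi(r_1)^\theta.$$

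**Step 4: (T) and $\psi(\infty)=\infty$ imply (U).** The idea is to use the unboundedness of $\psi$ to add an almost linear term to the divergence. This turns any failure of convexity into a failure of quasi-convexity.

For $w\in(0,1)$ and $K>0$, consider the log-concave densities

$$P(u)=e^{-u_1}\ \text{ on }[0,\infty)\times[0,1],\qquad Q(u)=\frac{e^{-u_1-K(u_2-w)_+}}{w+1/K}\ \text{ on }[0,\infty)^2.$$

For $y_1\ge0$ and $0\le y_2\le w$, put

$$\rho=y_1+\log(w+1/K),\qquad s=w-y_2,\qquad R=\rho+K(1-s).$$

On the support of $P$ we have $\log(P/Q_y)=\rho+K(u_2-s)_+$. Hence $D_f(P\|Q_y)$ equals

$$H(\rho,R)=s\,\psi(\rho)+\frac1K\int_\rho^R\psi(r)\,dr,\qquad s=1-\frac{R-\rho}K.\tag{8}$$

The map $y\mapsto(\rho,R)$ is affine and invertible. By (T), $H$ is quasi-convex on the convex region where $\rho\ge\log(w+1/K)$ and $0\le s\le w$.

Suppose $\psi$ is not convex. By continuity there are equally spaced $\rho_-<\rho_0<\rho_+$ with

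$$0\le\delta_+:=\psi(\rho_+)-\psi(\rho_0)<\delta_-:=\psi(\rho_0)-\psi(\rho_-).$$

Fix $w\in(0,1)$ with $2w<e^{\rho_-}$ and put $\sigma=w/2$. Choose $0<a<b$ such that

$$\sigma\delta_+<(1-\sigma)a<(1-\sigma)b<\sigma\delta_-.\tag{9}$$

Let $\epsilon_j=a(a/b)^j$. For large $j$, choose $t_j>0$ with $\psi(t_j)=(b/a)^j$. Then $t_j\to\infty$, whereas $\sum_j\epsilon_j<\infty$. It follows that

$$\frac{t_{j+1}}{t_j}\ge\frac{1+\epsilon_j}{1-\epsilon_j}$$

for infinitely many $j$. For such $j$, put $R_0=t_j/(1-\epsilon_j)$, $R_\pm=(1\mp\epsilon_j)R_0$ and $K=R_0/(1-\sigma)$. Since $[R_+,R_-]\subset[t_j,t_{j+1}]$, we have $a\le\epsilon_j\psi\le b$ on $[R_+,R_-]$.

The point $(\rho_0,R_0)$ is the midpoint of $(\rho_+,R_+)$ and $(\rho_-,R_-)$. As $j\to\infty$ along these indices, $K\to\infty$ and $s\to\sigma$ at all three points. They therefore eventually lie in the region above, and (8) gives

$$H(\rho_+,R_+)-H(\rho_0,R_0)\le\sigma\delta_+-(1-\sigma)a+o(1),$$

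$$H(\rho_-,R_-)-H(\rho_0,R_0)\le-\sigma\delta_-+(1-\sigma)b+o(1).$$

By (9), both differences are eventually negative. This contradicts quasi-convexity. ∎

### A.4 Proof of Theorem 3

Let $L=B(1-r)+A(1-\tilde r)$. Fix all eigenvalues except one, call that one $\nu$, and let a prime denote differentiation with respect to $\log\nu$. We prove

$$L'=0\quad\Longrightarrow\quad L''>0.\tag{10}$$

By Lemma 1(b), this excludes local maxima outside the CSP subspaces. A global maximum exists by compactness, so the theorem follows.

The weighted AM-GM inequality gives $(1+\beta t)/(1+\beta)\ge t^{\beta/(1+\beta)}$ for $t>0$. Since $A/B=\prod_i\nu_i^{-\beta/2}$, it follows that

$$r\le(A/B)^{1/(1+\beta)},\qquad \tilde r\le(B/A)^{1/(1+\beta)}.\tag{11}$$

Differentiation gives

$$L'=\frac{\beta}{2(1+\nu)}\big[B\nu(1-y)-A(1-\tilde y)\big],\qquad y=\frac{(\beta-1)\,r\nu}{1+\beta\nu},\qquad \tilde y=\frac{(\beta-1)\,\tilde r}{\nu+\beta}.$$

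Moreover, $y'=\kappa y$ and $\tilde y'=-\tilde\kappa\tilde y$, where

$$\kappa=1-\frac{3\beta\nu}{2(1+\beta\nu)},\qquad \tilde\kappa=1-\frac{3\beta}{2(\nu+\beta)}.$$

Both $\kappa$ and $\tilde\kappa$ lie in $(-1/2,1)$.

Assume $L'=0$. Then $1-y$ and $1-\tilde y$ have the same sign. If $\beta\le1$, both are positive. If $\beta>1$, then (11) gives

$$y\tilde y\le\frac{(\beta-1)^2\nu}{(1+\beta\nu)(\nu+\beta)}<1,$$

so again both are positive. Hence

$$\frac AB=\nu\,\frac{1-y}{1-\tilde y},\tag{12}$$

and $L''$ has the sign of

$$\Big(\log\frac{B\nu(1-y)}{A(1-\tilde y)}\Big)'=1+\frac\beta2-\frac{\kappa y}{1-y}-\frac{\tilde\kappa\tilde y}{1-\tilde y}.\tag{13}$$

**Case 1: $\beta\le1$.** Here $y/(1-y)$ and $\tilde y/(1-\tilde y)$ lie in $(-1,0]$. Each subtracted term in (13) is less than $1/2$, so (13) is positive.

**Case 2: $\beta>1$.** Replacing all $\nu_i$ by their reciprocals leaves $L$ unchanged, so we may assume $\nu\le1$.

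We first show that $r\le1$. Otherwise (11) gives $A>B$ and $\tilde r<1$. Then $1-y<(1+\nu)/(1+\beta\nu)$ and $1-\tilde y>(1+\nu)/(\nu+\beta)$. By (12),

$$\frac AB<\frac{\nu(\nu+\beta)}{1+\beta\nu}\le1,$$

a contradiction. From $r\le1$ we obtain

$$\frac{\kappa y}{1-y}\le\frac y{1-y}\le\frac{(\beta-1)\nu}{1+\nu}\le\frac{\beta-1}2.\tag{14}$$

Next we show that $\tilde\kappa\tilde y/(1-\tilde y)<1$. This is clear if $\tilde\kappa\le0$. Otherwise $\nu>\beta/2$, so $\beta<2$ and $\nu>1/2$. There are two possibilities.

- If $\tilde y\le y$, then (14) gives $\tilde y/(1-\tilde y)<1/2$.
- If $\tilde y>y$, then (12) gives $A/B>\nu>1/2$, and (11) gives $\tilde r<\sqrt2$. Hence
$$\tilde y<\frac{\sqrt2\,(\beta-1)}{3\beta/2}<\frac{\sqrt2}3<\frac12,$$
so $\tilde y/(1-\tilde y)<1$.

Since $\tilde\kappa<1$, the bound follows. Thus (13) exceeds $1+\frac\beta2-\frac{\beta-1}2-1=\frac12$, which proves (10). ∎
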